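# A Sufficient Descent Conjugate Gradient Method and Its Convergence to Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sui's conjugate gradient method builds its direction from the previous gradient instead of the previous direction. We ask which nondegenerate saddle points can attract it. Let the Armijo constant satisfy $\gamma<1/2$, with any backtracking factor. For every dimension $n\ge3$ and every index $1\le m\le n-2$, we construct an open set of Hessians of index $m$. If a $C^2$ function has a saddle point with such a Hessian, the method converges to it from all nearby initial points in an open cone. Conversely, on nondegenerate quadratics, a saddle point attracts only a null set if its index exceeds $n-2$ or if $\gamma\ge14/27$.

**Keywords:** Conjugate gradient method; Sufficient descent; Armijo line search; Saddle point

## I. INTRODUCTION

Consider the problem

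$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ has gradient $g(x)$, and an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{2}$$

Write $g_k=g(x_k)$. A classical conjugate gradient method takes $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. Many formulas give $\beta_k\ge0$, among them that of Fletcher and Reeves, that of Wei et al. [2], and its modification by Zhang [3],

$$\beta_k=(1-c_k)\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad c_k=\frac{|g_k^Tg_{k-1}|}{\|g_k\|\,\|g_{k-1}\|}.$$

All these methods are repelled by the saddle point of a quadratic $\frac12x^TAx$. Indeed, if $Ae=-\mu e$ with $\mu>0$, then $e^Td_k=\mu e^Tx_k+\beta_ke^Td_{k-1}$, so $|e^Tx_k|$ never decreases.

Sui [1] kept Zhang's numerator and changed the denominator. The vector $d_{k-1}$ in the direction was replaced by the part of $g_{k-1}$ orthogonal to $g_k$. The parameter is still nonnegative, and $g_k^Td_k=-\|g_k\|^2$ for every line search. The theorems of [1] concern stationarity only. We ask whether the repulsion survives the exchange of $d_{k-1}$ for $g_{k-1}$ and, if not, which saddle points can become attracting.

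Strict saddle points are avoided from almost every initial point by gradient descent and related methods with small constant steps [4], and by the heavy-ball method with suitable constant parameters [5]. Muşat and Boumal proved avoidance for a stabilized Armijo search with almost any trial step [6], and treated certain varying steps in [7]. They also give a function on which gradient descent sends an open set to a saddle point, but this effect disappears for almost every other step size [6, Remarks 6 and 12]. Newton's method is attracted to saddle points, but it uses the Hessian and need not decrease $f$.

We show that Sui's method, which is monotone and moves in the span of two gradients, can be attracted to a saddle point even on a quadratic in $R^3$ (Theorem 2). This holds for every Armijo constant $\gamma<1/2$, including the value $0.23$ used in [1]. The attraction survives small perturbations of the initial point, of the function in $C^2$, and of the trial steps. For nondegenerate quadratics and $\gamma<1/2$ we determine exactly which indices occur, and we show that the bound $1/2$ cannot be raised beyond $14/27\approx0.519$ (Theorem 1).

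The proof constructs a stable cycle of the normalized iteration. Cyclic counterexamples for conjugate gradient methods go back to Powell [8]. Finding a stable cycle near a homoclinic tangency is an idea of Gavrilov and Shilnikov [9] and Newhouse [10], and our mixed use of initial and final coordinates follows Shilnikov's approach. No theorem from these papers is needed.

## II. ALGORITHM AND ITS CONVERGENCE TO SADDLE POINTS

We use one of the following assumptions.

**H1:** $f$ is $C^2$ near $x^*$, $g(x^*)=0$, and $\nabla^2f(x^*)$ is nonsingular.

**H2:** $f(x)=\frac12x^TAx$, where $A$ is symmetric and nonsingular, and $x^*=0$.

The *index* $m$ is the number of negative eigenvalues of the Hessian. We call $x^*$ a saddle point if $m\ge1$.

**Algorithm 1** (Sui [1])

Step 0: Choose $x_0$ and $\gamma,\rho\in(0,1)$. Put $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Put $d_0=-g_0$ and, for $k\ge1$,

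$$d_k=-\Big(1+\beta_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kg_{k-1},\qquad \beta_k=\frac{(1-c_k)\|g_k\|^2}{|g_k^Td_{k-1}|+\|g_k\|^2}. \tag{3}$$

Step 3: Put $s_k=\|g_k\|^2/\|d_k\|^2$. Let $\alpha_k$ be the first $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ with

$$f(x_k+\alpha d_k)\le f(x_k)+\gamma\alpha g_k^Td_k. \tag{4}$$

Apply (2), increase $k$, and return to Step 1.

We have $g_k^Td_k=-\|g_k\|^2$, so $s_k\le1$ and $\|s_kd_k\|\le\|g_k\|$. The iteration can be written as

$$x_{k+1}=x_k-a_kg_k+b_kg_{k-1},\qquad a_k=\alpha_k\Big(1+\beta_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big),\quad b_k=\alpha_k\beta_k\in[0,1], \tag{5}$$

with $a_0=\alpha_0$ and $b_0=0$.

**Lemma 1** Suppose $a_k<b_k$, and put $q=\|g_k\|/\|g_{k-1}\|$. Then $g_k^Tg_{k-1}<0$ and

$$|g_k^Td_{k-1}|<c_kq(1-c_k-q)\|g_{k-1}\|^2. \tag{6}$$

In particular, $c_k+q<1$.

**Proof:** By (3) and (5), $a_k<b_k$ means

$$|g_k^Td_{k-1}|+\|g_k\|^2<(1-c_k)(\|g_k\|^2-g_k^Tg_{k-1}).$$

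This forces $g_k^Tg_{k-1}<0$. Substituting $g_k^Tg_{k-1}=-c_kq\|g_{k-1}\|^2$ gives (6). ∎

**Theorem 1** Let H2 hold with $m\ge1$, and suppose that $\gamma\ge14/27$ or $m\ge n-1$. If Algorithm 1 converges to $0$ or stops there, then $x_0$ is orthogonal to every eigenvector of $A$ with negative eigenvalue.

**Proof:** Let $Ae=-\mu e$ with $\mu>0$, and put $\xi_k=e^Tx_k$. By (5),

$$\xi_{k+1}=\xi_k+\mu(a_k\xi_k-b_k\xi_{k-1}).$$

If $a_j\ge b_j$ for all $j<k$, then by induction $\xi_0,\dots,\xi_k$ have one sign and nondecreasing modulus. It therefore suffices to exclude a first index $k$ with $a_k<b_k$. Suppose there is one. Scale the orbit so that $\|g_{k-1}\|=1$, and write $c=c_k$, $d=d_{k-1}$, $\alpha=\alpha_{k-1}$. Then

$$1+g_k^Td=\alpha d^TAd. \tag{7}$$

Condition (4) says that $\alpha d^TAd\le2(1-\gamma)$. If $\gamma\ge14/27$, we get $|g_k^Td|\ge1/27$. This contradicts (6), because $cq(1-c-q)\le1/27$.

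Now let $m\ge n-1$. Since $f$ decreases to $0$ along the orbit, every $f(x_j)$ is nonnegative. This settles the case $m=n$. For $m=n-1$, take $A=\mathrm{diag}(\lambda,-\mu_2,\dots,-\mu_n)$ and denote components by superscripts. By the choice of $k$, we have $g_{k-1}^{(i)}g_k^{(i)}\ge0$ for $i\ge2$. Since $g_k^Tg_{k-1}=-cq$, the first components of these gradients have opposite signs. Their moduli $u,u'$ are at most $1$ and satisfy $uu'\ge cq$. Moreover,

$$\alpha g_k^Td=g_k^T(x_k-x_{k-1})=2f(x_k)-g_k^TA^{-1}g_{k-1}\ge uu'/\lambda .$$

Hence (7) gives $1<\alpha\lambda(d^{(1)})^2=(u+u')^2/(\alpha\lambda)$. Using $u+u'\le1+uu'$, we obtain

$$g_k^Td\ge\frac{uu'}{(u+u')^2}\ge\frac{uu'}{(1+uu')^2}\ge\frac{cq}{(1+cq)^2}\ge cq(1-2cq)\ge cq(1-c-q).$$

This again contradicts (6). ∎

We turn to the construction. It uses only *full steps*, $\alpha_k=s_k$, and condition (4) will be checked at the end. We begin in the plane with the positive definite matrix

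$$A=\mathrm{diag}(\lambda_1,\varepsilon^{-5}),\qquad \lambda_1=1+\varepsilon^5h,\quad h=1-p\varepsilon, \tag{8}$$

where $\varepsilon>0$ is small and $p$ is a parameter.

A pair with $g^Td=-\|g\|^2$ and $g^{(1)}\ne0$ has the form

$$g=u(1,z),\qquad d=-u(1-zT,\ z+T).$$

We call $(z,T)$ its *state*. The full step size is $1/(1+T^2)$, and $T=0$ means $d=-g$. Primes will refer to the next iteration. Write the next gradient as $g'=ur(1,z')$. Then

$$z+T=\varepsilon^5M(1+T^2),\qquad r=-\varepsilon^5(h-\lambda_1MT),\qquad rz'=z-M, \tag{9}$$

where the first equation defines $M$. Put

$$D=1-zT+z'(z+T),\qquad c=\frac{|1+zz'|}{\sqrt{(1+z^2)(1+z'^2)}},\qquad \kappa=\frac{1-c}{D-r(1+z'^2)}.$$

We have $g'^Td=-u^2rD$, and the part of $g$ orthogonal to $g'$ is $u\frac{z-z'}{1+z'^2}(-z',1)$. Thus, when $r<0<D$, formulas (3) and (5) give

$$T'=\kappa(z-z'),\qquad a'=\frac{1-\kappa(1+zz')}{1+T'^2},\qquad b'=\frac{-\kappa r(1+z'^2)}{1+T'^2},\qquad \frac{d^TAd}{\|d\|^2}=1-\frac{rD}{1+z^2}. \tag{10}$$

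It is convenient to prescribe $T$ and $z'$ and to solve for $z$. The equations (9) are linear in $(z,M,r)$ and yield

$$M=\frac{\varepsilon^5hz'-T}{1-\varepsilon^5(1+T^2)+\varepsilon^5\lambda_1Tz'},\qquad z=-T+\varepsilon^5M(1+T^2). \tag{11}$$

Below, *analytic* means real analytic in the stated variables and in $(p,\varepsilon)$, near a base point with $\varepsilon=0$. All $O$-terms are uniform near that point. The letter $U$ denotes an analytic function that is nonzero at the base point, not always the same one. A state is *flat* if $(z,T)=(\varepsilon^2y,\varepsilon^2t)$ with $(y,t)$ near a fixed point.

**Lemma 2** Consider full steps from a flat state.

(a) (Flat step.) Prescribe $z'=\varepsilon^2y'$. Then the next state is flat, $y$ and $t'$ are analytic in $(t,y')$, and

$$y=-t+O(\varepsilon^5),\qquad \partial y/\partial y'=\varepsilon^{10}U,\qquad \kappa=O(|z-z'|^2),\qquad t'=O(\varepsilon^4).$$

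(b) (Turn.) Prescribe $z'=w/\varepsilon^2$, where $w\ne0$ and $tw<1$ at the base point. Then $y$ is analytic in $(t,w)$, and

$$y=-t+O(\varepsilon^5),\qquad \partial y/\partial w=\varepsilon^6U,\qquad a'=\varepsilon^4t/w+O(\varepsilon^5),\qquad b'=O(\varepsilon^5).$$

The following step gives $z''=\varepsilon^2y''$ if and only if

$$F(t,w)=\varepsilon^4U(t,w)\,y'',\qquad\text{where}\quad F(t,w)=w^2+\frac{1-tw}{|w|^3}-p+O(\varepsilon) \tag{12}$$

is analytic. If also $1+wy''<0$, then $T''=\varepsilon^2t''$, where $t''$ is given by an analytic function of $(t,w,y'')$ with

$$t''=(1+\varepsilon w^2)/w+O(\varepsilon^2). \tag{13}$$

(c) In all these steps $r<0<D$ and $d^TAd/\|d\|^2=1+O(\varepsilon)$. The factor $r$ equals $-\varepsilon^5(1+O(\varepsilon))$ in a step from a flat state, and $-\varepsilon w^2+O(\varepsilon^2)$ in the second step of a turn. At the flat states reached in (a) and (b), the coefficients in (5) are $a=1+O(\varepsilon)$ and $b=O(\varepsilon)$.

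**Proof:** In both cases the denominator in (11) is $1+O(\varepsilon^5)$. The numerator is $\varepsilon^7hy'-\varepsilon^2t$ in (a) and $\varepsilon^3hw-\varepsilon^2t$ in (b). Since $y=-t+\varepsilon^3M(1+T^2)$, the claims about $y$ follow, and

$$r=-\varepsilon^5(h+O(\varepsilon^4)),\qquad D=1+O(\varepsilon^4).$$

In (a), $c$ is analytic and $1-c=O(|z-z'|^2)$. Now (10) completes this case.

In (b), $1+zz'=1+yw>0$, so $c$ is again analytic. It satisfies $c=\varepsilon^2\Gamma+O(\varepsilon^6)$, where $\Gamma=(1-tw)/|w|$. Also $-r(1+z'^2)=\varepsilon hw^2+O(\varepsilon^5)$ and $z/z'=O(\varepsilon^4)$. Hence $\kappa=1+O(\varepsilon)$ and, more precisely,

$$T'=-\frac{z'}{1+\theta},\qquad \theta=\varepsilon hw^2+\varepsilon^2\Gamma+O(\varepsilon^3).$$

The formulas for $a'$ and $b'$ follow from (10).

For the second step, (9) gives

$$\frac{M'}{z'}=\frac{\theta(1+\theta)}{\varepsilon w^2}\,(1+O(\varepsilon^4))=1+\varepsilon\Big(w^2+\frac{\Gamma}{w^2}-p\Big)+O(\varepsilon^2),$$

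and $r'=-\varepsilon w^2+O(\varepsilon^2)$. Define $F$ by $M'/z'=1+\varepsilon F$. The equation $r'z''=z'-M'$ becomes $F=-\varepsilon^3r'y''/w$, which is (12). Finally, both $D'$ and the denominator of $\kappa'$ have the form

$$\frac{w^2}{\varepsilon^4(1+\theta)}\,(1+O(\varepsilon^4)).$$

Replacing $|1+wy''|$ by $-(1+wy'')$ makes $c'$ analytic and $O(\varepsilon^2)$. Thus $\kappa'=O(\varepsilon^4)$, and (10) gives (13) and the rest of (c). ∎

**Remark 1** Suppose a turn is followed by a flat step or by the first step of another turn. Then $y''=-t''+O(\varepsilon^5)$, and (13) gives $1+wy''=-\varepsilon w^2+O(\varepsilon^2)<0$. So the sign condition holds automatically in the chains below, and for small $\varepsilon>0$ the analytic formulas describe actual steps.

We need three constants. Let $\phi(w)=w^2+w^{-3}$ for $w>0$. On $[(3/2)^{1/5},\infty)$, $\phi$ increases from its minimum to infinity. The function

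$$\psi(w)=\min_{v>0}\Big(\phi(v)+\frac1{wv^2}\Big)$$

is continuous, decreasing and larger than $\min\phi$. Hence there is a unique $w^*>(3/2)^{1/5}$ with $\phi(w^*)=\psi(w^*)$. Let $p^*$ be this common value, and let $v^*$ be the minimizer in $\psi(w^*)$. Near $p^*$, the equation $\phi(w)=p$ has an analytic solution $w(p)$ with $w(p^*)=w^*$ and $dw/dp>0$.

Our *cycle* consists of 21 steps: twelve flat steps, a turn with $z_{13}=w/\varepsilon^2$, a turn with $z_{15}=-v/\varepsilon^2$, and five flat steps. Its base point is

$$p=p^*,\quad w=w^*,\quad v=v^*,\qquad t_{14}=-y_{14}=1/w^*,\qquad t_{16}=-y_{16}=-1/v^*,$$

with $t_k=y_k=0$ at the other flat states.

**Lemma 3** For all small $\varepsilon>0$ there is $p=p^*+O(\varepsilon)$ with the following properties.

(a) The map of states given by 21 full steps has a fixed point, at which its derivative has spectral radius less than $1$.

(b) Some state with $T=0$ converges to this fixed point under that map.

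(c) Both orbits repeat the cycle forever. On the periodic orbit, $w=w^*+O(\varepsilon)$, $v=v^*+O(\varepsilon)$, and $z_k=O(\varepsilon^{128-10k})$ for $0\le k\le12$.

**Proof:** *Joining the steps.* A *link of order $j$* is a description of a passage between flat states $(y,t)$ and $(\tilde y,\tilde t)$ by analytic functions

$$y=Y(t,\tilde y),\qquad \tilde t=S(t,\tilde y),$$

where $\partial Y/\partial\tilde y=\varepsilon^jU$ and $S$ is independent of $\tilde y$ at $\varepsilon=0$.

Suppose a link is followed by an analytic relation $\tilde y=\tilde Y(\tilde t,\xi)$ with $\partial\tilde Y/\partial\xi=\varepsilon^iU$, and that the base points match. The right side of $\tilde y=\tilde Y(S(t,\tilde y),\xi)$ is independent of $\tilde y$ at $\varepsilon=0$. The implicit function theorem therefore expresses all the variables analytically through $(t,\xi)$, with

$$\partial\tilde y/\partial\xi=\varepsilon^iU,\qquad \partial y/\partial\xi=\varepsilon^{i+j}U. \tag{14}$$

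A flat step is a link of order 10. So is the first turn. Indeed, $\partial F/\partial w=\phi'(w^*)\ne0$ at its base point, so (12) determines $w$ with $\partial w/\partial y''=\varepsilon^4U$, while $\partial y/\partial w=\varepsilon^6U$.

Lemma 2(b) expresses $y_{14}$ through $(t_{14},v)$. Place the first turn and the twelve flat steps before this relation. By (14),

$$y_0=G(t_0,v),\qquad \partial G/\partial v=\varepsilon^{136}U.$$

Thus $(t_0,v)$ are local coordinates for state 0 when $\varepsilon>0$. The variable $t_{14}$ is analytic in $(t_0,v)$ and equals $1/w(p)$ at $\varepsilon=0$.

Give state 21 the same coordinates, $y_{21}=G(t_{21},\bar v)$. Place the last five flat steps before this relation, and then formula (13) for the second turn. The argument for (14) expresses $y_{16}$ and $t_{21}$ analytically through $(t_0,v,\bar v)$, with $\partial y_{16}/\partial\bar v=\varepsilon^{186}U$. The only equation left is (12) for the second turn. It reads $E(t_0,v,\bar v)=0$, where $E$ is analytic and

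$$E\big|_{\varepsilon=0}=\phi(v)+\frac1{w(p)v^2}-p,\qquad \frac{\partial E}{\partial\bar v}=\varepsilon^{190}U. \tag{15}$$

When $E=0$, the 21 steps carry $(t_0,v)$ to $(t_{21},\bar v)$.

*The size of $t_{21}$.* By (11), $z=O(|T|+\varepsilon^{10}|z'|)$ at every flat state of the cycle. After a flat step, $T'=O(|z|^3+|z'|^3)$. Along a run of flat states starting at index $j$, induction on $i$ gives

$$T_{j+i}=O\big(|T_j|^{3^i}+|z_{j+i}|^3\big),\qquad z_{j+i}=O\big(|T_j|^{3^i}+\varepsilon^{10}|z_{j+i+1}|\big). \tag{16}$$

In the second estimate, the term $|z_{j+i}|^3=O(\varepsilon^4|z_{j+i}|)$ has been absorbed on the left. Since $z_{13}=O(\varepsilon^{-2})$, it follows that

$$z_k=O(|T_0|+\varepsilon^{128-10k}),\qquad 0\le k\le12. \tag{17}$$

State 21 is also described by $G$, so $z_{21}=O(|T_{21}|+\varepsilon^{128})$. Apply (16) with $j=16$ and $i=5$, and absorb $|T_{21}|^3$. We get

$$T_{21}=O(\varepsilon^{486}+\varepsilon^{384}),\qquad t_{21}=O(\varepsilon^{382}). \tag{18}$$

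In particular, the analytic function $t_{21}$ is divisible by $\varepsilon^{382}$.

*A contraction.* At the base point, (15) gives $E=E_v=0$, $E_{vv}>0$ and $E_p<0$. By the implicit function theorem there are analytic functions $v_\varepsilon,p_\varepsilon$ of $\varepsilon$ such that

$$E=E_v=0\quad\text{at}\quad t_0=0,\ v=\bar v=v_\varepsilon,\ p=p_\varepsilon.$$

Fix $p=p_\varepsilon$ and substitute

$$v=v_\varepsilon+\varepsilon^{190}V,\quad t_0=\varepsilon^{381}W,\qquad \bar v=v_\varepsilon+\varepsilon^{190}\bar V,\quad t_{21}=\varepsilon^{381}\bar W.$$

By (15) and Taylor's formula, $\varepsilon^{-380}E=e_1V^2+e_2\bar V+O(\varepsilon)$, with constants $e_1$ and $e_2\ne0$. Together with (18), this shows that the 21-step map is

$$\bar V=-(e_1/e_2)V^2+O(\varepsilon),\qquad \bar W=O(\varepsilon).$$

It is analytic in $(V,W,\varepsilon)$, so the error terms are $O(\varepsilon)$ in $C^1$. Take a small fixed square $|V|,|W|\le\delta$. For small $\varepsilon$, the map is a contraction of this square into its interior. This proves (a). The segment $W=0$ consists of states with $T=0$, which proves (b). Part (c) follows from the construction, (17) and (18). ∎

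On the periodic orbit, $g_{21}=Rg_0$ for a scalar $R$. By Lemma 2(c), $|R|$ has exact order $\varepsilon^{19\cdot5+2}=\varepsilon^{97}$. By (5), the coefficients $a_k,b_k$ of this orbit act on an additional eigendirection with eigenvalue $\lambda$ through

$$B(\lambda)=B_{21}\cdots B_1,\qquad B_k=\begin{pmatrix}1-\lambda a_k&\lambda b_k\\1&0\end{pmatrix}.$$

**Lemma 4** For all small $\varepsilon>0$ there are numbers $\lambda_-=-(v^*w^*+o(1))\varepsilon^{-4}$ and $\lambda_+\in(1/2,2)$ such that $B(\lambda_\pm)$ has spectral radius less than $|R|$.

**Proof:** By Lemma 2, $a_k\to1$ and $b_k\to0$ at the 19 flat states, while

$$a_{13},\,b_{13},\,b_{15}=O(\varepsilon^5),\qquad a_{15}=-\frac{\varepsilon^4}{v^*w^*}+O(\varepsilon^5).$$

Put $\lambda=-\nu\varepsilon^{-4}$ with $\nu>0$ fixed. At the flat states, $\varepsilon^4B_k\to\mathrm{diag}(\nu,0)$. Also,

$$B_{13}\to\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad B_{15}\to\begin{pmatrix}1-\nu/(v^*w^*)&0\\1&0\end{pmatrix}.$$

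Hence $\varepsilon^{76}\,\mathrm{tr}\,B\to\nu^{19}(1-\nu/(v^*w^*))$. This limit changes sign at $\nu=v^*w^*$, so the trace has a zero $\lambda_-$ of the stated size. For fixed $\lambda$, we have $\mathrm{tr}\,B\to(1-\lambda)^{19}$, which gives a zero $\lambda_+\in(1/2,2)$.

By (10), Lemma 2(a) and Lemma 3(c), $b_1=O(\varepsilon^{236})$ and $b_2=O(\varepsilon^{216})$. Since every $b_k\le1$,

$$|\det B(\lambda_\pm)|\le|\lambda_\pm|^{21}b_1b_2=O(\varepsilon^{368}).$$

The trace is zero, so both eigenvalues have modulus $O(\varepsilon^{184})=o(|R|)$. ∎

**Theorem 2** Let $0<\gamma<1/2$, $0<\rho<1$, $0<\sigma\le1-2\gamma$, $n\ge3$ and $1\le m\le n-2$. There are a nonempty open set $\mathcal U$ of nonsingular symmetric matrices of index $m$, a nonempty open cone $K\subset R^n$, and a constant $C$ with the following property.

If H1 holds and $\nabla^2f(x^*)\in\mathcal U$, then for every $x_0\in x^*+K$ sufficiently close to $x^*$, Algorithm 1 satisfies, for all $k$,

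$$\|x_k-x^*\|\le C\sigma^k\|x_0-x^*\|,\qquad \alpha_k=s_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.$$

Under H2 with $A\in\mathcal U$, this holds for every $x_0\in K$.

**Proof:** Fix $\varepsilon$ so small that Lemmas 3 and 4 hold, $|R|<\sigma^{21}$, and the quotients in Lemma 2(c) are within $\sigma/2$ of $1$. Put

$$A^*=\mathrm{diag}(\lambda_1,\ \varepsilon^{-5},\ \lambda_-I_m,\ \lambda_+I_{n-2-m}).$$

*Stability in $R^n$.* A full step with matrix $A^*$ acts on pairs $(g,d)$ with $g^Td=-\|g\|^2$, and it commutes with multiplication by nonzero scalars. Normalize $g^{(1)}=1$ and use $g^{(i)},d^{(i)}$, $i\ge2$, as coordinates. Let $\Phi$ be the normalized 21-step map. The planar periodic orbit gives a fixed point of $\Phi$. Along this orbit, $g_{k+1}^Tg_k$ and $g_{k+1}^Td_k$ are nonzero, by Lemma 2 and Remark 1. Hence $\Phi$ is smooth near the fixed point.

The plane is invariant, and the components with $i\ge3$ enter inner products only to second order. So the derivative of $\Phi$ is block diagonal. Its planar block is that of Lemma 3(a). For $i\ge3$, with eigenvalue $\lambda$, the linearized step acts on $(g_k^{(i)},s_kd_k^{(i)})$ by $L_{k+1}J$, where

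$$J=\begin{pmatrix}1&\lambda\\1&0\end{pmatrix},\qquad L_k=\begin{pmatrix}1&0\\-a_k&b_k\end{pmatrix}.$$

Since $JL_k=B_k$, this block has the eigenvalues of $R^{-1}B(\lambda)$. By Lemma 4, the whole derivative has spectral radius less than $1$.

In a suitable norm, $\Phi$ therefore maps a small closed ball $\mathcal B$ around the fixed point into its interior. We may take $\mathcal B$ so small that $\|g_{21}\|<\sigma^{21}\|g_0\|$ on it and all 21 quotients $d_k^TA^*d_k/\|d_k\|^2$ are within $3\sigma/4$ of $1$. By Lemma 3(b), some pair $(\bar g,-\bar g)$ reaches the interior of $\mathcal B$ after finitely many cycles.

*Perturbation.* These are open conditions on finitely many steps from compact sets. They survive if each step uses its own matrix close to $A^*$. Hence there are $\eta>0$, $C_1$ and an open cone $K_1\ni\bar g$ with the following property. Suppose that $g_0\in K_1$, that the $d_k$ are given by Step 2, and that $g_{k+1}=g_k+s_kA_kd_k$ with $\|A_k-A^*\|\le\eta$. Then

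$$0<\|g_k\|\le C_1\sigma^k\|g_0\|,\qquad \Big|\frac{d_k^T\hat Ad_k}{\|d_k\|^2}-1\Big|\le\sigma\quad\text{whenever }\|\hat A-A^*\|\le\eta. \tag{19}$$

Decrease $\eta$ so that every symmetric matrix within $\eta$ of $A^*$ is nonsingular, has index $m$, and maps a fixed open cone $K\ni(A^*)^{-1}\bar g$ into $K_1$. Let $\mathcal U$ consist of the symmetric matrices with $\|A-A^*\|<\eta$.

*The objective function.* Let $N$ be a ball around $x^*$ on which $\nabla^2f\in\mathcal U$. Under H2 take $N=R^n$. For $x,\tilde x\in N$, we have $g(\tilde x)-g(x)=\hat A(\tilde x-x)$ with an averaged Hessian $\hat A\in\mathcal U$. Thus $g_0\in K_1$. Also, $\|g(x)\|$ and $\|x-x^*\|$ are comparable on $N$, with constants depending only on $\mathcal U$.

Suppose $x_0,\dots,x_k\in N$ were obtained by full steps. Then (19) gives the stated bound on $\|x_k-x^*\|$. Since $\|s_kd_k\|\le\|g_k\|$, the trial point $x_k+s_kd_k$ lies in $N$, provided $x_0$ is close enough to $x^*$, independently of $k$. By Taylor's formula and (19),

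$$f(x_k+s_kd_k)-f(x_k)\le-\frac{1-\sigma}2s_k\|g_k\|^2\le\gamma s_kg_k^Td_k.$$

So $s_k$ is accepted and the induction continues. Finally,

$$g_{k+1}^Td_k=\|g_k\|^2\Big(\frac{d_k^TA_kd_k}{\|d_k\|^2}-1\Big),$$

and (19) gives the last inequality of the theorem. ∎

**Corollary 1** Let $0<\gamma<1/2$ and $0<\rho<1$.

(a) Let $1\le m\le n$. There is a nondegenerate quadratic of index $m$ on $R^n$ whose saddle point attracts a set of initial points of positive measure if and only if $m\le n-2$.

(b) Let $n\ge3$ and let $\Omega\subset R^n$ be bounded. There is a $C^\infty$ function with bounded level sets and Lipschitz gradient on which Algorithm 1 converges to one nondegenerate saddle point from every $x_0\in\Omega$.

**Proof:** Part (a) follows from Theorems 1 and 2. For (b), the cone $K$ contains arbitrarily large balls, so we can translate a quadratic from Theorem 2 to get $\Omega\subset x^*+K$. All points examined by the runs from $\Omega$ lie in one ball. Keep the quadratic on a larger ball, and use a smooth cutoff to make the function equal to $\|x\|^2$ far away. ∎

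**Remark 2** Multiplying $s_k$ by a factor close to $1$ has the same effect as perturbing $A_k$. So the convergence in Theorem 2 persists if the trial steps are changed by arbitrary, sufficiently small relative amounts, for instance at random. The steps of Theorem 2 also satisfy the strong Wolfe curvature condition with the arbitrarily small constant $\sigma$, so adding that test does not reject them.

## III. NUMERICAL VALUES

The constants of the construction are

$$w^*\approx1.475,\qquad v^*\approx1.181,\qquad p^*\approx2.488,\qquad v^*w^*\approx1.743.$$

In $R^3$, the attracting Hessians lie near

$$\mathrm{diag}\big(1+\varepsilon^5-(p^*+O(\varepsilon))\varepsilon^6,\ \ \varepsilon^{-5},\ \ -(v^*w^*+o(1))\varepsilon^{-4}\big).$$

Table 1 collects the leading terms derived in Section II. At iteration 15 the coefficient $a_k$ is negative, although $d_k$ is a sufficient descent direction. This one step per cycle cancels the component of negative curvature.

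**Table 1** Leading Terms along the Cycle

| $k$ | $z_k$ | $r_k$ | $a_k$ |
|---|---|---|---|
| 0–12 | $O(\varepsilon^{128-10k})$ | $-\varepsilon^5$ | $1$ |
| 13 | $w^*\varepsilon^{-2}$ | $-(w^*)^2\varepsilon$ | $O(\varepsilon^5)$ |
| 14 | $-\varepsilon^2/w^*$ | $-\varepsilon^5$ | $1$ |
| 15 | $-v^*\varepsilon^{-2}$ | $-(v^*)^2\varepsilon$ | $-\varepsilon^4/(v^*w^*)$ |
| 16 | $\varepsilon^2/v^*$ | $-\varepsilon^5$ | $1$ |
| 17–20 | $O(\varepsilon^6)$ | $-\varepsilon^5$ | $1$ |

No machine experiments were run, and the proofs do not use the decimal values. The sets $\mathcal U$ and $K$ given by the proof are very thin, so we make no claim about how often the phenomenon occurs in floating-point arithmetic. The range $1/2\le\gamma<14/27$ remains open for $m\le n-2$, and Theorem 1 is proved only for quadratics.
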